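\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title[Conditioning and information in DPP's]{Conditioning never decreases mutual information in Hermitian determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In general, conditioning can move mutual information in either direction. We prove that in a determinantal point process with a Hermitian kernel, discrete or continuous, observing a third region never decreases, on average, the mutual information of two others. The same holds for all conditionally negatively correlated binary variables. Under the pairwise negative lattice condition, the validity of this inequality for all external fields and noisy observations is equivalent to the Rayleigh property. On finite sets we read the cases of equality from a graph. For finite kernels with spectrum bounded away from $0$ and $1$, we also determine the mutual information up to a factor that does not depend on the number of points.
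\end{abstract}
\maketitle

Kulesza and Taskar \cite[\S7.3]{KT} asked for a description of the conditional independencies of a determinantal point process (DPP) $\bY$. Tadi\'c \cite{Tad} settled the case in which one conditions on the event $(C\subset\bY)$. The restrictions $\bY_A$ and $\bY_B$ are then independent exactly when the block $K^C_{AB}$ of a Schur complement of the kernel vanishes. So, as for Gaussian vectors, such an event can create dependence and can also destroy it.

Sadeghi and Rinaldo \cite{SR} went on to condition on the random configuration $\bY_C$. They asked for which kernels $\bY_A\perp\bY_B\,|\,\bY_C$ implies $\bY_A\perp\bY_B$. Exact independence is rare, and behind both papers lies a question that concerns every kernel:
\begin{itemize}
\item {\it What does observing one part of a repulsive process do to the amount of dependence between other parts?}
\end{itemize}

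We show that, measured by Shannon's mutual information, the dependence can only grow. For disjoint sets $A,B,C,D$,
\begin{equation}\label{eq:main}
I(\bY_A;\bY_B\,|\,\bY_C)\ \le\ I(\bY_A;\bY_B\,|\,\bY_{C\cup D}).
\end{equation}
The main results are the following:
\begin{itemize}
\item (\ref{eq:main}) holds for every conditionally negatively correlated process, and for every DPP with a Hermitian kernel, including those on continuous spaces (Theorems \ref{thm:main} and \ref{thm:inf});
\item under the pairwise negative lattice condition, a finite process is Rayleigh if and only if (\ref{eq:main}) holds for its noisy readings in all external fields (Theorem \ref{thm:ray});
\item for a finite conditionally negatively correlated process, the covariance graph tells when $I(\bY_A;\bY_B|\bY_C)$ equals $0$ and when it equals $I(\bY_A;\bY_B)$ (Theorem \ref{thm:graph});
\item for a finite Hermitian kernel with $\eps\Id\preceq K\preceq(1-\eps)\Id$, the information between two sets is the sum of the informations between their points, up to a factor depending only on $\eps$ (Theorem \ref{thm:rev}, Corollary \ref{cor:rev}).
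\end{itemize}
Consequences include a sharp reverse subadditivity of entropy and a zero--one law (Corollaries \ref{cor:main} and \ref{cor:tail}).

The difference of the two sides of (\ref{eq:main}) is McGill's interaction information \cite{McG}. Its sign was linked to frustration in spin systems by Matsuda \cite{Mat}, and was studied for graphical models in \cite{WMX}. The case $C=\emptyset$ is called monogamy of mutual information, and Hayden, Headrick and Maloney \cite{HHM} proved it for holographic entropies. We do not know of an earlier proof for DPP's or for the other classes considered here.

\section{Processes with negative dependence}

Except in \S\ref{sec:inf}, $\bY$ is a random subset of $\cY=\{1,\ldots,N\}$ with law $P$. We write $Y_i$ for the indicator of $(i\in\bY)$ and identify $\bY_A=\bY\cap A$ with $(Y_i)_{i\in A}$. The process is a \textbf{DPP with kernel} $K$ if $\Pr(A\subset\bY)=\det K_A$ for all $A$. Unless stated otherwise, $K$ is Hermitian and $\mathbf 0\preceq K\preceq\Id$. Then $\Cov(Y_i,Y_j)=-|K_{ij}|^2$ for $i\ne j$.

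One polynomial describes all the notions of negative dependence that we need. Put $w_s(1)=s$, $w_s(0)=1-s$ and
$$Z(u)=\E\prod_{k}w_{u_k}(Y_k).$$
It is affine in each variable, and $Z(y)=P(y)$ for $y\in\{0,1\}^N$. A \textbf{field} is a point $u\in[0,1]^N$ with $Z(u)>0$. It defines the law
$$P_u(y)=P(y)\prod_k w_{u_k}(y_k)\big/Z(u).$$
The choice $u_k\in\{0,1\}$ conditions on $Y_k=u_k$, while $u_k=\frac12$ has no effect.

For $i\neq j$ let $Z^{ab}$ be $Z$ evaluated at $u_i=a$, $u_j=b$, and set
\begin{equation}\label{eq:delta}
\Delta_{ij}=Z^{00}Z^{11}-Z^{01}Z^{10}=Z\,\partial_i\partial_jZ-\partial_iZ\,\partial_jZ.
\end{equation}
This polynomial does not involve $u_i,u_j$ and has degree at most $2$ in every other variable. The covariance of two bits is the determinant of their joint table, so under $P_u$
$$\Cov(Y_i,Y_j)=u_i(1-u_i)u_j(1-u_j)\,\Delta_{ij}(u)/Z(u)^2.$$

\begin{defi}\label{def:neg}
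Suppose that $\Delta_{ij}\le0$ on $T^N$ for all $i\ne j$. We say that $\bY$
\begin{enumerate}[(a)]
\item satisfies the \textbf{pairwise negative lattice condition}, if $T=\{0,1\}$;
\item is \textbf{conditionally negatively correlated} (CNC), if $T=\{0,\frac12,1\}$;
\item is \textbf{Rayleigh}, if $T=[0,1]$;
\item is \textbf{strongly Rayleigh}, if $T=\mathbb R$.
\end{enumerate}
\end{defi}

Each condition implies the previous one; see \cite{Pem,BBL} for background. Condition (a) holds for every log-submodular law, and whenever $|\bY|$ is constant. Condition (b) says that $\Cov(Y_i,Y_j\,|\,\bY_S)\le0$ for distinct $i,j\notin S$. It follows from conditional negative association, and it holds for a uniform basis of a balanced matroid \cite{FM}.

A polynomial is \textbf{stable} if it has no zero with all coordinates in the open upper half-plane. The next proposition collects known facts. Part (a) is Br\"and\'en's criterion \cite{Bra} after the substitution $z_k=u_k/(1-u_k)$, and part (e) follows from the Grace--Walsh--Szeg\H o theorem. All five can be found in \cite{BBL}.

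\begin{prop}\label{prop:known}
\begin{enumerate}[(a)]
\item $\bY$ is strongly Rayleigh if and only if $\E\prod_k z_k^{Y_k}$ is stable.
\item If $P$ is strongly Rayleigh, so are its marginals and the laws $P_u$.
\item A DPP with a Hermitian kernel is strongly Rayleigh.
\item If $M_0$ is Hermitian and $M_1,\ldots,M_r\succeq\mathbf 0$, then $\det(M_0+\sum z_kM_k)$ is stable or identically zero.
\item Let a multi-affine polynomial be symmetric within each block of a partition of its variables. If identifying the variables in each block gives a stable polynomial, then the original polynomial is stable.
\end{enumerate}
\end{prop}

Logarithms are natural and $H$ is Shannon entropy. The quantity $I(\bY_A;\bY_B|\bY_C)$, shortened to $I(A;B|C)$, is the average over $y$ of $I(\bY_A;\bY_B|\bY_C=y)$. Events on which we condition always have positive probability.

\section{Information inequalities}

Put $h(C)=H(\bY_C)$ and $\delta_Ah(C)=h(C\cup A)-h(C)$. For disjoint sets we have $I(A;B|C)=-\delta_A\delta_Bh(C)$, and therefore
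$$J(A,B,D|C):=I(A;B|C\cup D)-I(A;B|C)=-\delta_A\delta_B\delta_Dh(C).$$
Thus $J$ is symmetric in $A,B,D$. The first differences of $h$ are always nonnegative and the second differences are always nonpositive. Inequality (\ref{eq:main}) gives a sign to the third differences.

\subsection{Three points}
We compare the law of three bits with its Kirkwood superposition approximation, which need not have total mass one. Comparison with a product of ratios of marginals is a familiar source of information inequalities, see \cite{ZY}. For bits the total mass can be computed exactly.

\begin{lema}\label{lem:three}
Let $Y_1,Y_2,Y_3$ be any nonconstant bits, with correlation coefficients $\rho_{ij}$. Then
$$I(Y_1;Y_2|Y_3)-I(Y_1;Y_2)\ \ge\ -\log(1+\rho_{12}\rho_{13}\rho_{23}).$$
\end{lema}
\begin{proof}
Let $p$ be the joint law, $p_i$ and $p_{ij}$ its marginals, and
$$q=\frac{p_{12}\,p_{13}\,p_{23}}{p_1\,p_2\,p_3}.$$
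Then $q\geq 0$, and $q>0$ on the support of $p$. The left side of the claim equals $\sum p\log(p/q)$, which is at least $-\log\sum q$ by Jensen's inequality.

Let $\xi_i$ be $Y_i$ normalized to mean $0$ and variance $1$. Since $1,\xi_i$ is an orthonormal basis of $L^2(p_i)$, we have $p_{ij}=p_ip_j(1+\rho_{ij}\xi_i\xi_j)$. Hence
$$\sum q=\sum p_1p_2p_3\,(1+\rho_{12}\xi_1\xi_2)(1+\rho_{13}\xi_1\xi_3)(1+\rho_{23}\xi_2\xi_3).$$
After expanding, every term in which some $\xi_i$ appears exactly once sums to zero. What remains is $1+\rho_{12}\rho_{13}\rho_{23}$.
\end{proof}

\subsection{Arbitrary sets}

\begin{defi}
A binary vector is \textbf{frustrated} if, for every set $S$ and all distinct $i,j,k\notin S$,
$$\Cov(Y_i,Y_j|\bY_S)\,\Cov(Y_i,Y_k|\bY_S)\,\Cov(Y_j,Y_k|\bY_S)\le0.$$
\end{defi}

A CNC process is frustrated. Frustration is preserved by conditioning on some coordinates, and by replacing any $Y_i$ with $1-Y_i$.

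\begin{thm}\label{thm:main}
If $\bY$ is frustrated, then (\ref{eq:main}) holds for all disjoint $A,B,C,D$. In particular it holds for CNC processes, and so for DPP's with Hermitian kernels.
\end{thm}
\begin{proof}
Order each of $A,B,D$, and let $A_{<i}$ be the set of points of $A$ that precede $i$. We have $\delta_Ah(C)=\sum_{i\in A}\delta_ih(C\cup A_{<i})$. Using this three times gives
\begin{equation}\label{eq:tele}
J(A,B,D|C)=\sum_{i\in A}\sum_{j\in B}\sum_{k\in D}J(i,j,k\,|\,C\cup A_{<i}\cup B_{<j}\cup D_{<k}).
\end{equation}
A term $J(i,j,k|S)$ is the average over $y$ of $I(Y_i;Y_j|Y_k)-I(Y_i;Y_j)$, computed given $\bY_S=y$. If one of the three bits is constant given $\bY_S=y$, this difference is $0$. Otherwise it is nonnegative by Lemma \ref{lem:three}.
\end{proof}

\noindent\emph{Remark.} The average over the observed values is essential. Take
$$K=\left[\begin{array}{ccc}0.4&0.1&0.2\\0.1&0.4&0.2\\0.2&0.2&0.4\end{array}\right].$$
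Given $3\in\bY$, the off-diagonal entry of the conditional kernel is $0.1-0.04/0.4=0$, so $Y_1$ and $Y_2$ become independent. Given $3\notin\bY$, it is $0.1+0.04/0.6=1/6$. Theorem \ref{thm:main} says that a loss on one outcome is always made up on the others.

\begin{cor}\label{cor:main}
Let $\bY$ be frustrated.
\begin{enumerate}[(a)]
\item If $A,B,C$ are disjoint, and $(A_r)$, $(B_s)$ are partitions of $A$, $B$, then
$$I(A;B|C)\ge\sum_{r,s}I(A_r;B_s|C)\ge\sum_{r,s}I(A_r;B_s).$$
\item For every partition $A_1,\ldots,A_n$ of $\cY$,
$$\frac12\sum_{r}\Big(H(\bY_{A_r})+H(\bY_{A_r}|\bY_{\cY\setminus A_r})\Big)\le H(\bY)\le\sum_rH(\bY_{A_r}).$$
\item If a law $Q$ factorizes along a directed acyclic graph on $\cY$, then the relative entropy $D(P\|Q)$ is at least the sum of $I(Y_i;Y_j)$ over all nonadjacent pairs $\{i,j\}$.
\end{enumerate}
\end{cor}
\begin{proof}
(a): By the chain rule, $I(A;B|C)=\sum_{r,s}I(A_r;B_s|C\cup A_{<r}\cup B_{<s})$, where $A_{<r}$ is the union of the earlier blocks. Apply Theorem \ref{thm:main} to each term.

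(b): The upper bound is subadditivity. The chain rule, used in both directions, gives
$$2H(\bY)=\sum_r\big(2H(\bY_{A_r})-I(A_r;A_{<r})-I(A_r;A_{>r})\big).$$
By (a), the two informations add up to at most $I(A_r;\cY\setminus A_r)$.

(c): Number the points so that the set $\pi(i)$ of parents of $i$ precedes $i$. Let $R_i=\{1,\ldots,i-1\}\setminus\pi(i)$. Gibbs' inequality gives
$$D(P\|Q)\ge\sum_iH(Y_i|\bY_{\pi(i)})-H(\bY)=\sum_iI(i;R_i|\pi(i)),$$
and (a) finishes the proof.
\end{proof}

\noindent\emph{Remark.} Anari, Oveis Gharan and Vinzant \cite{AOV} proved $H(\bY)\ge\frac12\sum_iH(Y_i)$ when $\bY$ and its complement have log-concave generating polynomials, as strongly Rayleigh processes do. Part (b) allows arbitrary blocks, adds the conditional term, and assumes only signs of covariances. The constant $\frac12$ is attained when $\bY$ is one point chosen uniformly from two.

\subsection{Infinite and continuous processes}\label{sec:inf}
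For infinite sets we use the standard definition \cite{Wyn}: $I(\bY_A;\bY_B|\bY_C)\in[0,\infty]$ is the supremum of $I(U;V|\bY_C)$ over finite-valued functions $U$ of $\bY_A$ and $V$ of $\bY_B$.

Let $\cY$ be a locally compact Polish space with a Radon measure. Let $K$ be a self-adjoint, locally trace class operator on $L^2(\cY)$ with $\mathbf 0\preceq K\preceq\Id$. It defines a DPP $\bY$, see \cite{Sos}. Examples are the eigenvalues of a GUE matrix and the sine and Ginibre processes. For disjoint relatively compact Borel sets $Q_1,\ldots,Q_r$ with union $\Lambda$, the counts $N_k=|\bY\cap Q_k|$ satisfy
\begin{equation}\label{eq:fred}
\E\prod_kz_k^{N_k}=\det\Big(\Id+\sum_k(z_k-1)1_{Q_k}K_\Lambda\Big).
\end{equation}

\begin{lema}\label{lem:count}
Inequality (\ref{eq:main}) holds for disjoint subvectors of $(N_1,\ldots,N_r)$.
\end{lema}
\begin{proof}
First let $K_\Lambda$ have finite rank $m$, with eigenvalues $\lambda_a$ and orthonormal eigenfunctions $\varphi_a$. Then (\ref{eq:fred}) equals $\det(\Id+\sum(z_k-1)M_k)$, where
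$$M_k=\Big[\sqrt{\lambda_a\lambda_b}\int_{Q_k}\overline{\varphi_a}\,\varphi_b\Big]_{a,b\le m}\succeq\mathbf 0.$$
This polynomial is stable by Proposition \ref{prop:known}(d), and $N_k\le m$.

Take $r$ blocks of $m$ sites. Given the counts, choose a uniform $N_k$-element subset of the $k$th block, independently for each $k$. By Proposition \ref{prop:known}(e) and (a), the resulting process is strongly Rayleigh. The entropy of its blocks indexed by $S$ is
$$H(N_k:k\in S)+\sum_{k\in S}\E\log\binom m{N_k}.$$
The last sum is additive in $S$, so it cancels from every conditional mutual information. The claim follows from Theorem \ref{thm:main}.

In general, keep the first $m$ terms of the spectral expansion of $K_\Lambda$ and let $m\to\infty$. By (\ref{eq:fred}) the laws of the count vectors converge, and the mean total count is at most $\operatorname{tr}K_\Lambda$. We have $-p\log p\le\beta|n|p+e^{-\beta|n|}$ for $\beta>0$ and $p\in[0,1]$. So the values $n$ with coordinate sum $|n|>R$ contribute at most
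$$\beta\operatorname{tr}K_\Lambda+\sum_{|n|>R}e^{-\beta|n|}$$
to the entropy of any subvector, uniformly in $m$. Taking $\beta$ small and then $R$ large shows that these entropies are finite and converge.
\end{proof}

\begin{thm}\label{thm:inf}
Inequality (\ref{eq:main}) holds for all disjoint Borel sets $A,B,C,D$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\cY$ is countable and every finite restriction of $\bY$ is frustrated;
\item $\bY$ is the DPP of a self-adjoint, locally trace class operator $\mathbf 0\preceq K\preceq\Id$ on a locally compact Polish space.
\end{enumerate}
\end{thm}
\begin{proof}
In case (a), let $U_n(A)$ be the restriction of $\bY_A$ to the first $n$ points of $\cY$. In case (b), take a compact exhaustion $(\Lambda_n)$ and nested finite Borel partitions of the sets $\Lambda_n$ with mesh tending to $0$. Let $U_n(A)$ list the counts of $\bY_A$ in the cells of the $n$th partition. In both cases $U_n(A)$ has finite entropy, and $\sigma(U_n(A))$ increases to $\sigma(\bY_A)$.

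Fix $m$ and put $U=U_m(A)$, $V=U_m(B)$. By Theorem \ref{thm:main} or Lemma \ref{lem:count},
$$I(U;V\,|\,U_n(C))\le I(U;V\,|\,U_n(C),U_n(D)).$$
The conditional entropy of a variable of finite entropy is continuous along increasing $\sigma$-fields. Letting $n\to\infty$, we get $I(U;V|\bY_C)\le I(U;V|\bY_{C\cup D})$.

Now let $m\to\infty$. A finite-valued function of $\bY_A$ is a limit in probability of functions of $U_m(A)$ with the same range, and likewise for $B$. By Fano's inequality and data processing, the two sides increase to the two sides of (\ref{eq:main}).
\end{proof}

\begin{cor}\label{cor:tail}
A countable family of bits whose finite subfamilies are frustrated, for instance CNC, has a trivial tail $\sigma$-field.
\end{cor}
\begin{proof}
Suppose that $I(\bY_A;1_E)=\eta>0$ for a finite set $A$ and a tail event $E$. Then $I(A;\cY\setminus F)\ge\eta$ for every finite $F\supset A$. Hence we can successively choose disjoint finite sets $B_1,B_2,\ldots$ outside $A$ with $I(A;B_s)\ge\eta/2$. This is impossible, since Corollary \ref{cor:main}(a) gives $\sum_sI(A;B_s)\le H(\bY_A)<\infty$. So $E$ is independent of every finite restriction, and therefore of itself.
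\end{proof}

\noindent\emph{Remark.} Lyons \cite{Lyo} proved tail triviality for discrete DPP's. Alishahi, Barzegar and Zamani \cite{ABZ} proved it for negatively associated bits with summable covariances, which include strongly Rayleigh processes. Corollary \ref{cor:tail} assumes neither negative association nor summability, but it does need a hypothesis on the conditional laws.

\subsection{Limits of the inequality}
The Hermitian assumption cannot be dropped. The kernel
$$\frac12\left[\begin{array}{rrr}1&1&1\\-1&1&1\\-1&-1&1\end{array}\right]$$
has all nonempty principal minors equal to $\frac12$. So $Y_1=Y_2=Y_3$ is a fair bit, and (\ref{eq:main}) fails. For Hermitian kernels, two natural strengthenings are also false.

\begin{prop}\label{prop:sharp}
\begin{enumerate}[(a)]
\item Let $N_1,N_2,N_3$ be the counts of a DPP in three disjoint sets. A linear form in their seven joint entropies is nonnegative for all DPP's if and only if it is a nonnegative combination of the forms $H(N_i|N_j,N_k)$, $I(N_i;N_j)$ and $I(N_1;N_2|N_3)-I(N_1;N_2)$.
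\item The fourth difference $J(1,2,3|4)-J(1,2,3)$ takes both signs on real symmetric kernels.
\end{enumerate}
\end{prop}
\begin{proof}
(a): The seven listed forms are a basis of the linear forms, and they are nonnegative by Lemma \ref{lem:count}. It is enough to make each of them dominate the others. A single fair bit in the $i$th set makes only $H(N_i|N_j,N_k)$ nonzero. One point placed uniformly in the $i$th or the $j$th set makes only $I(N_i;N_j)$ nonzero. Finally, a direct sum of $n$ rank one projections on three sites gives multinomial counts with equal probabilities. Here $H(N_i)=\frac12\log n+O(1)$, and each pair, like the triple, has entropy $\log n+O(1)$. The last form is then $\frac12\log n+O(1)$ and the others are bounded.

(b): Let $K=\frac12(\Id+tM)$ with $t$ small. Here $M$ is a symmetric $4\times4$ matrix with zero diagonal, $M_{12}=\pm1$, and all other entries above the diagonal equal to $1$. Put $f(x)=\det(\Id+\diag(x)M)$. Then $\Pr(\bY_S=y)=2^{-|S|}f(x)$, where $x_i=t(2y_i-1)$ on $S$ and $x_i=0$ elsewhere. So $|S|\log2-h(S)$ is the average of $f\log f$ over these points $x$.

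Averaging keeps the monomials with even exponents, and the fourth difference keeps those containing all four variables. Hence
$$J(1,2,3|4)-J(1,2,3)=c\,t^8+O(t^{10}),$$
where $c$ is the coefficient of $x_1^2x_2^2x_3^2x_4^2$ in $f\log f$. With $v=f-1$, only the terms $v^2/2-v^3/6+v^4/12$ contribute. They give $c=\frac92+33+\frac{15}2=45$ for $M_{12}=1$, and $c=\frac{25}2-23+\frac{15}2=-3$ for $M_{12}=-1$.
\end{proof}

\section{Comparison to the Rayleigh property}

By the FKG inequality, the positive lattice condition implies positive correlations in every field. The negative analogue is false \cite{Pem}. In this section we show that inequality (\ref{eq:main}), for noisy observations, is exactly what is missing.

\begin{defi}
A \textbf{reading} of $\bY$ is a vector of bits $X=(X_k)_{k\in\cY}$ that are independent given $\bY$, with $\Pr(X_k=1|\bY)=a_k+b_kY_k$ for some constants $a_k,b_k$.
\end{defi}

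\begin{thm}\label{thm:ray}
Let $P$ satisfy the pairwise negative lattice condition. The following are equivalent:
\begin{enumerate}[(a)]
\item $P$ is Rayleigh;
\item for every field $u$, every reading of $P_u$ is frustrated;
\item for every field $u$, every reading of $P_u$ satisfies (\ref{eq:main});
\item for every field $u$, every reading $X$ of $P_u$ and all distinct $i,j,k$,
$$X_i\perp X_j\,|\,X_k\quad\Longrightarrow\quad X_i\perp X_j.$$
\end{enumerate}
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b): Conditioning on $X_S=x$ multiplies the law of $\bY$ by a nonnegative function of each $Y_k$, $k\in S$. The result is $P_{u'}$ for another field $u'$. For distinct $i,j\notin S$,
$$\Cov(X_i,X_j|X_S=x)=b_ib_j\Cov_{P_{u'}}(Y_i,Y_j).$$
The product over the three pairs in $\{i,j,k\}$ is thus $(b_ib_jb_k)^2$ times a product of three nonpositive numbers.

(b)$\Rightarrow$(c) is Theorem \ref{thm:main}, and (c)$\Rightarrow$(d) is immediate.

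(d)$\Rightarrow$(a): Suppose that $\Delta_{ij}(u)>0$ for some $u\in[0,1]^{\cY\setminus\{i,j\}}$. Choose such a $u$ with the fewest coordinates in $(0,1)$. By the lattice condition there is at least one such coordinate, say $u_k$. Put $u_i=u_j=\frac12$. Since $Z^{00}(u)>0$, this $u$ is a field, and $Y_i,Y_j$ are dependent under $P_u$.

By minimality, $\Delta_{ij}\le0$ when $u_k$ is changed to $0$ or to $1$. Hence $\Delta_{ij}$ vanishes when $u_k$ is changed to some $\alpha\in[0,u_k)$, and also to some $\beta\in(u_k,1]$. Write $u_k=(1-\lambda)\alpha+\lambda\beta$, so that $w_{u_k}=(1-\lambda)w_\alpha+\lambda w_\beta$. Define a reading by $X_l=Y_l$ for $l\ne k$ and
$$\Pr(X_k=1|\bY)=\lambda\,w_\beta(Y_k)/w_{u_k}(Y_k).$$
Conditioning on $X_k=1$ changes $u_k$ to $\beta$, and conditioning on $X_k=0$ changes it to $\alpha$. In both cases the bits $X_i,X_j$ become uncorrelated, hence independent. This contradicts (d).
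\end{proof}

Processes of constant size satisfy the lattice condition automatically. So the Rayleigh matroids of Choe and Wagner \cite{CW} are exactly those whose uniform random basis satisfies (c), or equivalently (d). Neither condition refers to the sign of a correlation.

\section{Graphs induced by the covariances}

Let $G$ be the graph on $\cY$ in which distinct $i,j$ are adjacent when $\Cov(Y_i,Y_j)\ne0$. For a DPP this is the graph induced by $K$. We write $G[S]$ for the subgraph induced on $S$.

\subsection{The cases of equality}

\begin{lema}\label{lem:comp}
If $\bY$ is CNC and no edge of $G$ joins the disjoint sets $A$ and $B$, then $\bY_A\perp\bY_B$.
\end{lema}
\begin{proof}
We claim that $\Cov(Y_i,Y_j|\bY_S)=0$ for all $S\subset A\cup B$, $i\in A\setminus S$ and $j\in B\setminus S$. This is true for $S=\emptyset$. Assume it for $S$, condition on a value of $\bY_S$, and add a point $k\neq i,j$, say from $A$. The bits $Y_j$ and $Y_k$ are uncorrelated, hence independent. The law of total covariance gives
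$$0=\Cov(Y_i,Y_j)=\E\Cov(Y_i,Y_j|Y_k).$$
The covariances on the right are nonpositive, so they vanish. This proves the claim. By the chain rule, $I(A;B)=\sum_{i,j}I(i;j|A_{<i}\cup B_{<j})=0$.
\end{proof}

\begin{thm}\label{thm:graph}
Let $\bY$ be a CNC process on a finite set, and let $A,B,C$ be disjoint.
\begin{enumerate}[(a)]
\item $I(A;B|C)=0$ if and only if no connected component of $G[A\cup B\cup C]$ meets both $A$ and $B$.
\item $I(A;B|C)=I(A;B)$ if and only if no connected component of $G[A\cup B\cup C]$ meets all three of $A$, $B$ and $C$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lem:comp}, the restrictions of $\bY$ to the components are independent. So $I(A;B|C)$ and $J(A,B,C)$ are sums over the components. A component that misses $A$ or $B$ contributes $0$ to the first sum. A component that misses any of the three sets contributes $0$ to the second. This gives both ``if'' parts.

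(a): Suppose that $I(A;B|C)=0$ and that a component meets $A$ and $B$. Then some path joins a point $i\in A$ to a point $j\in B$ and has its interior in $C$. By Theorem \ref{thm:main}, $Y_i\perp Y_j\,|\,\bY_S$ for every $S\subset C$.

Let $Z$ be the polynomial of the restriction of $\bY$ to $C\cup\{i,j\}$. We have just shown that $\Delta_{ij}$ vanishes on $\{0,\frac12,1\}^C$. Its degree in each variable is at most $2$, so $\Delta_{ij}\equiv0$. Since $Z$ is multi-affine, its irreducible factors involve disjoint sets of variables. If one factor $F$ involved both $u_i$ and $u_j$, then (\ref{eq:delta}) would give $F\,\partial_i\partial_jF=\partial_iF\,\partial_jF$. Then $F$ would divide one of the nonzero polynomials $\partial_iF$, $\partial_jF$, which is impossible.

Evaluating the factorization on $\{0,1\}^{C\cup\{i,j\}}$, we see that $C\cup\{i,j\}$ splits into two independent parts, one containing $i$ and the other $j$. Some edge of the path joins the two parts, a contradiction.

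(b): Suppose that a component meets all three sets. Let $T\subset A\cup B\cup C$ be a minimal connected set that meets all three. Listing the points of $T$ first in (\ref{eq:tele}), we get
$$J(A,B,C)\ge J(A\cap T,B\cap T,C\cap T).$$
Let $i,j$ be two leaves of a spanning tree of $G[T]$. By minimality, each is the only point of $T$ in its own set. As $J$ is symmetric, we may assume $A\cap T=\{i\}$ and $B\cap T=\{j\}$.

If $i$ and $j$ are not adjacent, the right side equals $I(i;j|C\cap T)$, which is positive by (a). If they are adjacent, one of them has a neighbour $k\in C\cap T$, so $T=\{i,j,k\}$. When $G[T]$ is a path, the previous argument applies to its two ends. When it is a triangle, all three correlations are negative, and $J(i,j,k)>0$ by Lemma \ref{lem:three}.
\end{proof}

\noindent\emph{Remark.} For DPP's, the ``if'' part of (a) is in \cite[Proposition 4]{SR}. That paper also proposes a $3\times3$ kernel with $Y_1\perp Y_2\,|\,Y_3$ and $Y_1\not\perp Y_2$. The condition checked there, $(K^{-1})_{12}=0$, gives independence only on the event $(3\in\bY)$, as in the remark after Theorem \ref{thm:main}.

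\subsection{The amount of information}
Corollary \ref{cor:main}(a) bounds the information between two sets from below by a sum over pairs of points. We now prove a matching upper bound. Write
$$p_i=\E Y_i,\quad\kappa_{ij}=\Cov(Y_i,Y_j),\quad\kappa_{ijk}=\E(Y_i-p_i)(Y_j-p_j)(Y_k-p_k).$$

\begin{lema}\label{lem:cum}
If $\bY$ is strongly Rayleigh and $j\notin A$, then
$$\sum_{i,k\in A}\big(\kappa_{ijk}^2-2\kappa_{ij}\kappa_{ik}\kappa_{jk}\big)\le\sum_{i\in A}\kappa_{ij}^2.$$
\end{lema}
\begin{proof}
Let $i\ne k$. For a real function $w$ on $\{0,1\}$, consider the $2\times2$ table $\E[w(Y_k)1_{Y_i=a,Y_j=b}]$. Its determinant is nonpositive when $w$ is a multiple of some $w_s$, $s\in\mathbb R$, by Definition \ref{def:neg}(d). By continuity this holds for all $w$. For $w(y)=1+t(y-p_k)$ we obtain
$$\kappa_{ij}+t\kappa_{ijk}-t^2\kappa_{ik}\kappa_{jk}\le0\qquad(t\in\mathbb R).$$
The discriminant is nonpositive, that is, $\kappa_{ijk}^2\le-4\kappa_{ij}\kappa_{ik}\kappa_{jk}$.

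For $k=i$ we have $\kappa_{iji}=(1-2p_i)\kappa_{ij}$, so $\kappa_{iji}^2=\kappa_{ij}^2-4\kappa_{ii}\kappa_{ij}^2$. Hence the left side of the claim is at most
$$\sum_{i\in A}\kappa_{ij}^2-6\sum_{i,k\in A}\kappa_{ij}\kappa_{ik}\kappa_{kj}.$$
The last sum is nonnegative because $[\kappa_{ik}]$ is a covariance matrix.
\end{proof}

The next proof observes the process through Gaussian noise. The derivative formulas in it are versions of known identities for Gaussian channels \cite{GSV,PP} and for stochastic localization \cite{Eld}. Lemma \ref{lem:cum} is what makes the resulting bound independent of $N$.

\begin{thm}\label{thm:rev}
Let $\bY$ be obtained from a strongly Rayleigh process $\bY'$ by flipping each bit independently with probability $\eps\in(0,\frac14]$. For disjoint $A,B,C$ and a value $y$ of $\bY_C$, put
$$W=\sum_{i\in A,\,j\in B}\Cov(Y_i,Y_j|\bY_C=y)^2.$$
Then
\begin{equation}\label{eq:two}
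8W\le I(\bY_A;\bY_B|\bY_C=y)\le8(2\eps)^{-16}W,
\end{equation}
and
\begin{equation}\label{eq:pair}
\sum_{i\in A,\,j\in B}I(i;j|C)\le I(A;B|C)\le(2\eps)^{-16}\sum_{i\in A,\,j\in B}I(i;j|C).
\end{equation}
\end{thm}
\begin{proof}
The process $\bY$ is a reading of $\bY'$, so it is frustrated by Theorem \ref{thm:ray}. Pinsker's inequality gives $I(Y_i;Y_j)\ge8\Cov(Y_i,Y_j)^2$ for any two bits. Together with Corollary \ref{cor:main}(a), this proves both lower bounds. It also shows, after averaging over $y$, that the upper bound in (\ref{eq:two}) implies the one in (\ref{eq:pair}).

Conditioning on $\bY_C=y$ only applies a field to $\bY'$. By Proposition \ref{prop:known}(b), we may therefore assume $C=\emptyset$ and $\cY=A\cup B$.

\emph{Gaussian observations.} Let $t_k=s$ on $A$ and $t_k=t$ on $B$. Take independent $\xi_k\sim N(0,t_k)$, independent of $\bY'$, and put $O_k=t_kY'_k+\xi_k$. Let $g(z)=\E\prod z_k^{Y_k'}$ be the generating polynomial. The density of $O$ with respect to the law of $\xi$, evaluated at $\xi$, is $g(z)$ with $z_k=e^{\xi_k-t_k/2}$. Write $\langle f\rangle$ for the mean of $f(z)$ over $\xi$. Then $F(s,t)=\langle g\log g\rangle$ is the relative entropy of $O$ with respect to a product law, so
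\begin{equation}\label{eq:F}
I(O_A;O_B)=F(s,t)-F(s,0)-F(0,t),\qquad F(0,0)=0.
\end{equation}
By the heat equation, $\partial_{t_k}\langle f\rangle=\frac12\langle z_k^2\partial_{z_k}^2f\rangle$. This applies to all functions below, since they and their derivatives in $\log z$ grow at most exponentially in $\log z$.

\emph{Derivatives.} From now on $p_i$, $\kappa_{ij}$, $\kappa_{ijk}$ refer to the law of $\bY'$ weighted by $\prod z_k^{Y'_k}/g(z)$, which is strongly Rayleigh. With $\theta_k=z_k\partial_{z_k}$ we have
$$\theta_k\log g=p_k,\qquad\theta_kp_i=\kappa_{ik},\qquad\theta_k\kappa_{ij}=\kappa_{ijk}.$$
Since $g$ is multi-affine,
$$z_k^2\partial_{z_k}^2(gf)=g\,L_kf,\qquad\text{where }L_k=\theta_k^2+(2p_k-1)\theta_k.$$
Also $L_k(f_1f_2)=f_1L_kf_2+f_2L_kf_1+2\,\theta_kf_1\,\theta_kf_2$. The functions $gp_i$ and $g(\kappa_{ij}+p_ip_j)$ are multi-affine, so $L_kp_i=0$ and $L_k\kappa_{ij}=-2\kappa_{ik}\kappa_{jk}$. It follows that
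$$L_i\log g=p_i^2,\qquad L_j(p_i^2)=2\kappa_{ij}^2,\qquad L_k(\kappa_{ij}^2)=2\kappa_{ijk}^2-4\kappa_{ij}\kappa_{ik}\kappa_{jk}.$$
Put $\Phi(s,t)=\sum_{i\in A,j\in B}\langle g\kappa_{ij}^2\rangle$. The first two identities give $\partial_s\partial_tF=\frac12\Phi$. The third one and Lemma \ref{lem:cum} give
$$\partial_s\Phi=\sum_{j\in B}\sum_{i,k\in A}\big\langle g\,(\kappa_{ijk}^2-2\kappa_{ij}\kappa_{ik}\kappa_{jk})\big\rangle\le\Phi.$$
In the same way $\partial_t\Phi\le\Phi$, so $\Phi(s,t)\le e^{s+t}\Phi(0,0)$. At $s=t=T$, (\ref{eq:F}) now yields
$$I(O_A;O_B)\le\tfrac12e^{2T}\Phi(0,0).$$

\emph{Return to bits.} Choose $T$ with $\Pr(N(0,1)>\sqrt T/2)=\eps$. Then $\eps\le\frac12e^{-T/8}$, so $e^{2T}\le(2\eps)^{-16}$. The bits $1_{O_k>T/2}$ have the joint law of $\bY$, and therefore $I(\bY_A;\bY_B)\le I(O_A;O_B)$. Finally, flipping multiplies the covariance of two distinct bits by $(1-2\eps)^2\ge\frac14$. Hence $\Phi(0,0)\le16W$, and (\ref{eq:two}) follows.
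\end{proof}

For DPP's this is a quantitative form of Tadi\'c's criterion \cite[Theorem 16]{Tad}. Recall that $K^C_{AB}=K_{AB}-K_{AC}K_C^{-1}K_{CB}$.

\begin{cor}\label{cor:rev}
Let $K$ be Hermitian with $\eps\Id\preceq K\preceq(1-\eps)\Id$, where $0<\eps\le\frac14$. Then its DPP satisfies (\ref{eq:pair}), and for disjoint $A,B,C$,
$$8\sum_{i\in A,\,j\in B}|K^C_{ij}|^4\le I(\bY_A;\bY_B\,|\,C\subset\bY)\le8(2\eps)^{-16}\sum_{i\in A,\,j\in B}|K^C_{ij}|^4.$$
\end{cor}
\begin{proof}
Let $\bY'$ be the DPP with kernel $K'=(K-\eps\Id)/(1-2\eps)$. After flipping its bits with probability $\eps$, a set $S$ is contained in the result with probability
$$\E\prod_{k\in S}\big(\eps+(1-2\eps)Y'_k\big)=\det\big(\eps\Id+(1-2\eps)K'_S\big)=\det K_S.$$
So Theorem \ref{thm:rev} applies. Given $C\subset\bY$, the process outside $C$ is a DPP with kernel $K^C$ (the Schur determinant formula, see \cite[Lemma 14]{Tad}). Its covariances are $-|K^C_{ij}|^2$.
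\end{proof}

\noindent\emph{Remark.} Both spectral bounds are needed. For small $\tau>0$ take
$$K=\frac14\left[\begin{array}{ccc}1&1&0\\1&1+\tau^2&\tau\\0&\tau&1\end{array}\right].$$
The event $(\{1,2\}\subset\bY)$ has probability $\tau^2/16$, and it excludes the point $3$ because $\det K=0$. Hence $I(\{1,2\};3)\ge\frac{\tau^2}{16}\log\frac43$, while $I(1;3)+I(2;3)=O(\tau^4)$. This kernel violates only the lower spectral bound, and $\Id-K$ violates only the upper one.

\section{Final remarks}

The two ways of conditioning a DPP behave very differently. Given the event $(C\subset\bY)$, its independencies are those of a Gaussian vector, and different paths in the graph can cancel. Given the configuration $\bY_C$, information can only accumulate. By Corollary \ref{cor:main}(c), a Bayesian network on the same points must pay, in relative entropy, for every dependent pair that it leaves nonadjacent.

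Two questions remain open here. We have not tried to optimize the exponent $16$ in Theorem \ref{thm:rev}, and we do not know its best value. Proposition \ref{prop:sharp} gives all linear entropy inequalities for three counts, but we do not know whether (\ref{eq:main}) and Shannon's inequalities give all of them for four or more.

\end{document}
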